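Claude

*Autonomous unpublished manuscript*

*Article*

# The Worst-Case Length of the Exploration Stage in Multi-UAV Task Offloading: A First-Order Formula for Large Loads

**Abstract:** Bandit-based offloading schemes such as DELOFF require every unmanned aerial vehicle (UAV) to try every link that survives pre-screening. However, a UAV uses only one link per slot, and a node accepts only tasks that fit its capacity together. We ask how many slots are needed to sample every link $n$ times when the links, demands, and capacities are known. Suppose that each UAV has at most $\Delta$ links, that the tasks of each node pack fractionally into $B$ slots, and that there are at most $S\ge\Delta$ nodes. As $L=\max\{\Delta,B\}\to\infty$, we prove that the worst-case length of a shortest schedule is $n(x^*+o(L))$, uniformly in all parameters. Here, $x^*$ is the largest $x\in[L,\Delta+B]$ with
$$x\ln x+(\Delta+B-x)\ln(\Delta+B-x)-\Delta\ln\Delta-B\ln B\le(\ln S)/n.$$
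For $\Delta=B$, the obvious bound $nL$ is therefore asymptotically attainable on all networks exactly when $\ln S=o(nL)$, and the worst case rises to $(2+o(1))nL$ at $S=4^{nL}$. If each node has $\exp(o(nL^2))$ links, then $(1+o(1))nL$ slots suffice for any number of nodes. The upper bounds are existence results for coordinated schedules.

**Keywords:** computation offloading; multi-arm bandit; exploration; edge coloring; bin packing

## 1. Introduction

UAVs with limited onboard resources can send their tasks to edge servers or to helper terminals. Since the reward of each link is unknown, it has to be learned by trial. The DELOFF scheme of Zhu et al. [1] first removes unreliable links by pre-screening, and then alternates exploration, assignment, and exploitation. During exploration, every UAV tries all of its remaining links. The length of this stage multiplies the leading term of the regret bound.

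The algorithm in [1] allots one exploration slot per arm. Its regret theorem instead uses a multiple of the number of arms, or of the number of arms plus UAVs. These lengths reflect neither the screened links nor the packing constraints at the nodes. Thus, a natural question remains: **how long does the exploration stage have to be?**

There are two obvious bottlenecks, namely the UAV with the most links and the node with the heaviest load. When every node serves one task per slot, König's edge-coloring theorem [3] shows that the larger bottleneck is the exact answer. With heterogeneous demands, three difficulties arise:

(a) Coupled packings: Tasks that pack well at one node must be served together, although their UAVs are also needed elsewhere.

(b) Asymmetric costs: A task may be negligible for a server, but it still occupies a whole slot of its UAV.

(c) Large networks: Every link must be explored, so a rare unlucky UAV cannot be ignored.

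For example, take three unit-capacity servers, each with a private UAV of demand 1. For each pair of servers, add a UAV of demand $1/3$ linked to both. Both bottlenecks are at most 2. In a two-slot schedule, however, two servers have the same free slot, and the UAV linked to both cannot finish.

Our contributions are as follows, with the notation of the abstract:

- We determine the worst-case exploration length up to $o(nL)$ as $L\to\infty$, for all $n$, $\Delta$, $B$, and $S\ge\Delta$ (Theorem 1). The answer is symmetric in $\Delta$ and $B$, although UAVs and nodes obey different constraints.
- We show that König's theorem survives asymptotically when each node has $\exp(o(nL^2))$ links (Theorem 2). For $\Delta=B$, the scale $nL^2$ is best possible.
- For large $L$, we show that $n\max\{(1+o(1))L,\Delta+B\}$ slots suffice on networks of any size (Theorem 3).

Section 2 reviews related work, and Section 3 formulates the problem. Section 4 proves the lower bound, and Section 5 constructs the schedules. Section 6 discusses the formula, and Section 7 concludes.

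## 2. Related Work

Some offloading studies account for capacity during exploration. Wang et al. [2], whose epoch structure is also used in [1], explore by round robin over groups of users. Their group size is the smallest capacity divided by the largest demand. This is always feasible, but one small server or one large task slows down the whole network.

A related combinatorial problem is weighted bipartite edge coloring, which goes back to Chung and Ross [4]. There, each edge has the same weight at both ends. Let $\beta$ be the largest bin-packing number of a vertex. Correa and Goemans [5], Feige and Singh [6], and Khan and Singh [7] obtained about $2.548\beta$, $2.25\beta$, and $2.223\beta$ colors, respectively.

The closest recent work is that of Gajjala and Khan [8], who study asymptotically optimal colorings built from local bin packings. They also prove the bound $(1.62+o(1))\beta$ for all bipartite multigraphs, independently of the number of vertices. Our Theorem 2 is in a similar spirit, and we do not claim the idea of combining local packings as new. In exploration, however, a link has weight 1 at its UAV and an arbitrary weight at its node. Theorem 1 shows that no size-independent ratio below 2 then exists, even for simple graphs, and it gives the exact first-order dependence on the size. To our knowledge, this dependence has not been determined before.

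We also draw on batch codes, introduced by Ishai et al. [9]. For $n=1$, the counting inequality (6) below is the bound of Paterson et al. [10] for uniform combinatorial batch codes. Lemma 4 is a version of the usual random construction of such codes. Our main point is that the batch-code obstruction is, to first order, the worst one for arbitrary task sizes and link sets. The proof also uses linear grouping [11] and a hypergraph matching theorem descending from Kahn's work [13,14].

## 3. System Model and Problem Formulation

### 3.1. System Model

An *instance* consists of finitely many UAVs, finitely many nodes, and the links $(h,s)$ that survive pre-screening. There is at most one link between UAV $h$ and node $s$, and it has a size $w_{h,s}\in(0,1]$.

For a server of capacity $C_s$ and a task of demand $c_h$, the size is $c_h/C_s$. For a helper terminal, which serves one UAV at a time, it is 1. Local computing can be represented by one extra node whose capacity never binds. Our upper bounds allow arbitrary sizes, while the lower bound uses only identical servers.

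A *slot* is a set of links in which each UAV appears at most once and the total size at each node is at most 1. An *$n$-schedule* is a sequence of slots in which every link appears exactly $n$ times. Let $T_n(I)$ be the minimum length of an $n$-schedule for instance $I$. The tasks served in any time step form a slot, so no policy, adaptive or randomized, can collect $n$ samples of every link sooner. Table 1 lists the main symbols.

**Table 1.** Main symbols.

| Symbol | Definition |
|---|---|
| $n$ | Number of samples required per link |
| $\Delta$ | Bound on the number of links of a UAV |
| $B$ | Bound on the load of a node |
| $L$ | $\max\{\Delta,B\}$ |
| $S$ | Bound on the number of nodes |
| $Z_s$ | Slots that node $s$ keeps free |

### 3.2. Node Load

For sizes $w_1,\dots,w_N$, a *pattern* is a vector $p\in\mathbb Z_{\ge0}^N$ with $\sum_ip_iw_i\le1$. The fractional packing number is the value of the Gilmore–Gomory program
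$$\min\Big\{\sum_py_p:\ \sum_py_pp_i\ge1\ \text{ for all } i,\ \ y\ge0\Big\}.\tag{1}$$
The *load* of a node is the fractional packing number of its links. It is at least their total size, and it does not increase when links are deleted.

Restricting an $n$-schedule to one node and giving each slot weight $1/n$ yields a solution of (1). Hence, $T_n(I)$ is at least $n$ times the load of any node. It is also at least $n$ times the degree of any UAV.

### 3.3. Problem Formulation

Let $n,\Delta,B,S$ be positive integers with $S\ge\Delta$. A *$(\Delta,B)$-instance* has all UAV degrees at most $\Delta$ and all loads at most $B$. We study
$$X_n(\Delta,B,S)=\sup\{T_n(I): I\text{ is a }(\Delta,B)\text{-instance with at most }S\text{ nodes}\}.$$
For $x\in[L,\Delta+B]$, with $0\ln0=0$, define
$$\psi(x)=x\ln x+(\Delta+B-x)\ln(\Delta+B-x)-\Delta\ln\Delta-B\ln B.\tag{2}$$
Direct integration gives
$$\psi(x)=\int_\Delta^x\ln\frac{z}{z-(x-B)}\,dz.\tag{3}$$
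We have $\psi(L)=0$ and $\psi(\Delta+B)\le(\Delta+B)\ln2<2L$. Moreover, $\psi'(x)=\ln\frac{x}{\Delta+B-x}\ge0$ and $\psi''(x)\ge\frac4{\Delta+B}\ge\frac2L$. Therefore,
$$\psi(x)-\psi(y)\ge(x-y)^2/L\qquad\text{for }L\le y\le x\le\Delta+B.\tag{4}$$
Let $x^*$ be the largest $x\in[L,\Delta+B]$ with $\psi(x)\le(\ln S)/n$.

**Theorem 1.** *For every $\eta>0$, there is $L_0$ such that, for all positive integers $n,\Delta,B,S$ with $S\ge\Delta$ and $L\ge L_0$,*
$$x^*-1-\sqrt{L(1+2\ln L)}\ \le\ \frac{X_n(\Delta,B,S)}{n}\ \le\ x^*+\eta L.\tag{5}$$
*The lower bound holds for every $L$.*

### 3.4. Preliminaries

We use Hall's theorem, the Chernoff bound, and the symmetric Lovász local lemma [15], together with the following two results.

**Fact 1** (Hoberg and Rothvoss [12]). *There is an absolute constant $\kappa$ such that any sizes with fractional packing number $z$ can be packed into at most $z+\kappa\ln(z+2)$ unit bins.*

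**Fact 2** (Delcourt and Postle [14]). *For every $\varepsilon>0$ and all sufficiently large $b$, the following holds. Consider a 3-uniform hypergraph on a disjoint union $V_1\cup V_2$, in which each edge has exactly one vertex in $V_1$ and any two vertices lie in at most one common edge. Suppose that all degrees in $V_1$ are at least $(1+\varepsilon)b$ and all degrees in $V_2$ are at most $b$. Then some matching covers $V_1$.*

Fact 2 is a special case of the bipartite matching theorem of [14], with no forbidden submatchings. It places no restriction on the number of vertices.

## 4. Blocking-Based Lower Bound

We generalize the example in Section 1. The instance $I^*$ has $S$ servers of capacity 1. Each server has $B-1$ private *heavy* UAVs of demand 1. For every set of $\Delta$ servers, there is one *light* UAV of demand $1/\binom S\Delta$ linked to exactly those servers. The light tasks at a server fit into one bin, so $I^*$ is a $(\Delta,B)$-instance.

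**Proposition 1.** $T_n(I^*)\ge n\big(x^*-1-\sqrt{L(1+2\ln L)}\big)$.

**Proof.** Take an $n$-schedule of length $T$. A light UAV needs $n\Delta$ slots. A server needs $n(B-1)$ slots for its heavy UAVs and at least $n$ more for its light ones. Thus, $T\ge nL$.

Put $y=T/n+1$, so that $y>L$. Let $Z_s$ be the set of slots in which server $s$ serves no heavy UAV. Its size is
$$q=T-n(B-1)=n(y-B).$$
If $q\ge n\Delta$, then $y\ge\Delta+B\ge x^*$ and we are done. Assume that $q\le n\Delta-1$.

A light UAV needs $n\Delta$ distinct slots in the union of the sets $Z_s$ of its servers. Hence, a set of $n\Delta-1$ slots contains $Z_s$ for at most $\Delta-1$ servers $s$. Averaging over all such sets gives
$$S\binom{n\Delta-1}{q}\Big/\binom Tq\le\Delta-1.\tag{6}$$
Now $\binom zq/\binom{z-1}q=z/(z-q)$, which decreases in $z$. Bounding the first term below by $\ln(n\Delta)$ and the others by an integral, we obtain
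$$\ln S\le\ln\Delta+\sum_{z=n\Delta}^{T}\ln\frac z{z-q}\le\ln(n\Delta^2)+\int_{n\Delta}^{ny}\ln\frac z{z-q}\,dz=\ln(n\Delta^2)+n\psi(y),$$
where the last step is (3).

It follows that $\psi(x^*)-\psi(y)\le\ln(n\Delta^2)/n\le1+2\ln L$. Either $y\ge x^*$, or (4) gives $x^*-y\le\sqrt{L(1+2\ln L)}$. □

This proves the lower bound in Theorem 1.

## 5. Reservation-Based Exploration Schedule

In our construction, each node offers its bins in random slots and reserves the remaining slots. Almost all UAVs can be served in the offered slots. The others are so rare that all of their tasks at any node fit into a single bin. They can therefore use the reserved slots without competing for capacity, and Hall's condition is the only remaining requirement.

### 5.1. Parameters and Link Grouping

Fix $\varepsilon\in(0,1/10]$ and an integer $K=K(\varepsilon)$ with
$$1+\kappa\ln(K+3)\le\varepsilon K,\qquad8\ln(3K+1)\le\varepsilon^2K.\tag{7}$$
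Throughout this section, $L$ is sufficiently large in terms of $\varepsilon$ alone. Given a $(\Delta,B)$-instance and a target $x\in[L,\Delta+B]$, set
$$b=\Big\lceil\frac LK\Big\rceil,\quad k=\Big\lfloor\frac Bb+\varepsilon K\Big\rfloor,\quad Q=\Big\lceil\frac xb+2\varepsilon K\Big\rceil,\quad m=\lceil(1+4\varepsilon)b\rceil.$$
The schedule will have $R=nm$ rounds of $Q$ slots, and each node will reserve $r=Q-k$ slots per round. Write $\ell=mQ$ and $t=mr$. Then the total length is $n\ell$, and each node reserves $nt$ slots.

For large $L$, we have $\varepsilon b\ge1$ and $L\le Kb\le4L/3$. Also, $\varepsilon K\ge1$ and $x\le2L$. These give
$$Q\le3K,\qquad x+2\varepsilon L\le bQ\le x+4\varepsilon L,\qquad b\le m\le(1+5\varepsilon)b\le2L/K.\tag{8}$$
Since $r\ge(x-B)/b+\varepsilon K$, it follows that
$$x+2\varepsilon L\le\ell\le x+16\varepsilon L\le4L,\qquad t\ge x-B+\varepsilon L.\tag{9}$$

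At each node, sort the links by nonincreasing size and cut them into consecutive *groups* of $b$ links. The last group may be smaller. The size of a group is the size of its largest link.

**Lemma 1.** *The groups of each node can be packed into $k$ unit bins.*

**Proof.** Let the groups be $g_1,\dots,g_f$, and take an optimal solution of (1) for the links. In every pattern, replace each occurrence of a link of $g_i$ by an occurrence of the group $g_{i+1}$, and delete the links of $g_f$. Sizes do not increase, and each of $g_2,\dots,g_f$ is now covered at least $b$ times.

Divide the solution by $b$ and add one bin for $g_1$. The groups thus have fractional packing number at most $B/b+1\le K+1$. By Fact 1 and (7), they need at most $B/b+\varepsilon K$ bins. □

### 5.2. The Proposed Construction

Algorithm 1 summarizes the construction. Section 5.3 shows when its last two steps can be carried out.

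**Algorithm 1** Reservation-based exploration

**Input:** A $(\Delta,B)$-instance, $n$, $\varepsilon$, and $x$.

**Output:** An $n$-schedule of length $n\ell$, if successful.

1. Each node packs its groups into $k$ bins, some of which may be empty.
2. Independently for each node and each round, map the $k$ bins to the $Q$ slots by a uniformly random injection. A link is *offered* in the slot that receives the bin of its group.
3. Let $Z_s$ consist of all slots that receive no bin of node $s$.
4. A round is *bad* for a UAV if more than $b$ of its links are offered in one slot of that round, and *good* otherwise. A UAV is *exceptional* if it has more than $\varepsilon R$ bad rounds, and *regular* otherwise.
5. Schedule the links of regular UAVs in slots where they are offered.
6. Schedule each link $(h,s)$ of an exceptional UAV in slots of $Z_s$.

### 5.3. Length Analysis

We first bound the probability of being exceptional. The exponent is quadratic in $L$, whereas the formula in Theorem 1 saturates when $\ln S$ is of order $nL$.

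**Lemma 2.** *Each UAV is exceptional with probability at most $\exp(-\gamma nL^2)$, where $\gamma=\varepsilon^3/(5K^2)$.*

**Proof.** The links of a UAV lead to distinct nodes. In a fixed slot, they are therefore offered independently, each with probability $1/Q$. By (8), the expected number of offers is at most $\Delta/Q\le b/(1+\varepsilon)$. The Chernoff bound shows that more than $b$ offers occur with probability at most
$$\exp\Big(-\frac{\varepsilon^2b}{3(1+\varepsilon)}\Big)\le e^{-\varepsilon^2b/4}.$$
Thus, a round is bad with probability at most $3Ke^{-\varepsilon^2b/4}$, which is below 1 for large $L$. The rounds are independent, so the UAV is exceptional with probability at most
$$2^R\big(3Ke^{-\varepsilon^2b/4}\big)^{\varepsilon R}\le e^{-\varepsilon^3bR/5}$$
for large $L$. Finally, $bR\ge nb^2\ge nL^2/K^2$. □

**Lemma 3.** *For every outcome of Step 2, the links of the regular UAVs have an $n$-schedule that uses each link only in slots where it is offered.*

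**Proof.** A regular UAV has at least $(1-\varepsilon)nm\ge n(1+2\varepsilon)b$ good rounds. As $\varepsilon b\ge1$, we can choose $n$ disjoint sets $G_{h,1},\dots,G_{h,n}$ of good rounds for each regular UAV $h$, each of size $\lceil(1+\varepsilon)b\rceil$.

Let $V_1$ consist of the copies $(h,s,\nu)$, where $(h,s)$ is a link of a regular UAV and $1\le\nu\le n$. Let $V_2$ consist of all UAV–slot pairs and all group–slot pairs. Whenever a link $(h,s)$ in group $g$ is offered in a slot $i$ of a round in $G_{h,\nu}$, add the edge
$$\{(h,s,\nu),\ (h,i),\ (g,i)\}.$$

Each link is offered once per round, so the degrees in $V_1$ are at least $(1+\varepsilon)b$. A link and a slot produce at most one edge, because the sets $G_{h,\nu}$ are disjoint. Hence, $(g,i)$ has degree at most $|g|\le b$. The vertex $(h,i)$ has degree at most $b$, because only good rounds are used.

Any two vertices of an edge determine the third. This is immediate if one of them is $(h,s,\nu)$. For $(h,i)$ and $(g,i)$, the group determines $s$, and $h$ and $i$ determine $\nu$.

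Fact 2 now gives a matching covering $V_1$. Schedule each copy in the slot of its matching edge. In any slot, each UAV and each group is used at most once. The groups used at a node belong to one bin, so their links have total size at most 1. □

**Lemma 4.** *Suppose that there are at most $S$ nodes and $\ln S\le n\psi(x)$. With probability at least $3/4$, every set $J$ of at most $\Delta$ nodes satisfies*
$$\Big|\bigcup_{s\in J}Z_s\Big|\ge n|J|.\tag{10}$$

**Proof.** Since $|Z_s|=nt$, the claim is immediate if $t\ge\Delta$. Assume that $t<\Delta$. Define
$$F(y,u)=y\ln y-u\ln u-(y-u)\ln(y-u).$$
This function is homogeneous of degree one, and $\partial F/\partial y=\ln\frac y{y-u}$. For integers $0\le u\le y$, the standard entropy estimates are
$$F(y,u)-\ln(y+1)\le\ln\binom yu\le F(y,u).$$

Fix a set $U$ of at most $n\Delta$ slots. The set $Z_s$ is uniform over $\binom Qr^{R}$ possibilities, of which at most $\binom{n\Delta}{nt}$ lie in $U$. Thus, $Z_s\subseteq U$ has probability at most $P=\binom{n\Delta}{nt}\big/\binom Qr^R$, and
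$$-\frac{\ln P}{n}\ge F(\ell,t)-F(\Delta,t)-m\ln(Q+1)=\int_\Delta^\ell\ln\frac z{z-t}\,dz-m\ln(Q+1).\tag{11}$$

We estimate the right-hand side in three parts:

- The integral over $[\Delta,x]$ is at least $\psi(x)$, by (3) and $t\ge x-B$.
- On $[x,\ell]$, the integrand is at least $t/z\ge\varepsilon/4$. By (9), this interval contributes at least $\varepsilon^2L/2$.
- By (7) and (8), $m\ln(Q+1)\le\varepsilon^2L/4$.

Consequently, $P\le S^{-1}\exp(-n\varepsilon^2L/4)$.

If (10) fails for $j$ nodes, then some set of $nj$ slots contains all of their reserved sets. The sets $Z_s$ are independent, and $\binom{n\ell}{nj}\le(e\ell/j)^{nj}\le(4eL)^{nj}$. The failure probability is therefore at most
$$\sum_{j=1}^{\Delta}S^j\binom{n\ell}{nj}P^j\le\sum_{j\ge1}\big(4eL\,e^{-\varepsilon^2L/4}\big)^{nj}\le\frac14$$
for large $L$. □

We now derive the upper bounds. In the following proofs, $\varepsilon=\min\{\eta/16,1/10\}$.

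**Theorem 2.** *For every $\eta>0$, there are $\delta>0$ and $L_0$ such that the following holds for $L\ge L_0$ and all $n\ge1$. Every $(\Delta,B)$-instance $I$ with at most $\exp(\delta nL^2)$ links per node satisfies $T_n(I)\le(1+\eta)nL$.*

**Proof.** Take $x=L$ and $\delta=\gamma/2$. Whether a UAV is exceptional depends only on the random choices of its own nodes. This event is thus mutually independent of the corresponding events for all UAVs that share no node with it. At most $L\exp(\delta nL^2)$ UAVs, including itself, do share a node with it.

For large $L$, we have $eL\exp((\delta-\gamma)nL^2)\le1$. By Lemma 2 and the local lemma, some outcome has no exceptional UAV. Lemma 3 and (9) complete the proof. □

**Theorem 3.** *For every $\eta>0$, there is $L_0$ such that, for $L\ge L_0$ and all $n\ge1$, every $(\Delta,B)$-instance $I$ satisfies*
$$T_n(I)\le n\max\{(1+\eta)L,\ \Delta+B\}.$$

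**Proof.** A schedule can be repeated, so it suffices to treat $n=1$. Each node has at most $B^2$ links of size greater than $1/B$, and $B^2\le\exp(\delta L^2)$ for large $L$. By Theorem 2, these links can be scheduled in at most $(1+\eta)L$ slots. If there are fewer than $\Delta+B$ slots, add empty ones to reach that number.

Insert the remaining links one at a time. Consider a link $(h,s)$ of size $w\le1/B$. UAV $h$ is busy in at most $\Delta-1$ slots. If node $s$ lacked room in $B+1$ slots, the total size of its links would exceed
$$(B+1)(1-w)+w=B+1-Bw\ge B,$$
which is impossible. At most $\Delta+B-1$ slots are therefore blocked, and the link can be inserted. □

**Proof of Theorem 1.** The lower bound is Proposition 1. If $x^*=\Delta+B$, the upper bound follows from Theorem 3. Otherwise, $\ln S=n\psi(x^*)<2nL$, and we run Algorithm 1 with $x=x^*$.

Let $W_s$ be the total size of the links between node $s$ and exceptional UAVs. Lemma 2 gives $\mathbb E[W_s]\le L\exp(-\gamma nL^2)$. By Markov's inequality and a union bound,
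$$\Pr(W_s>1\text{ for some }s)\le L\exp\big(n(2L-\gamma L^2)\big)\le\frac14$$
for large $L$. Together with Lemma 4, this gives an outcome in which (10) holds and all $W_s\le1$. Fix this outcome, and schedule the regular UAVs by Lemma 3.

For each exceptional UAV $h$, make $n$ copies of every link $(h,s)$ and allow these copies to use the slots of $Z_s$. A set of copies that involves $j$ nodes has at most $nj$ members. By (10), it has at least $nj$ allowed slots. Hall's theorem therefore assigns distinct slots to all copies of $h$.

It remains to check the capacity of each node $s$. Outside $Z_s$, it serves only regular UAVs, and Lemma 3 applies. In a slot of $Z_s$, it serves only exceptional UAVs, each at most once, so the total size is at most $W_s\le1$. We obtain an $n$-schedule of length $n\ell\le n(x^*+\eta L)$. □

## 6. Numerical Values and Discussion

### 6.1. Impact of the Number of Nodes

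For $\Delta=B=L$, we have $\psi((1+\tau)L)=L\varphi(\tau)$, where
$$\varphi(\tau)=(1+\tau)\ln(1+\tau)+(1-\tau)\ln(1-\tau).$$
Suppose that $L\to\infty$ and $(\ln S)/(nL)\to\varphi(\tau)$ for some $\tau\in[0,1]$. By Theorem 1, the ratio $X_n/(nL)$ then tends to $1+\tau$. For larger $S$, the limit stays at 2. Table 2 evaluates this formula and involves no simulation.

**Table 2.** Limiting worst-case ratio for $\Delta=B$.

| $X_n/(nL)$ | 1 | 1.1 | 1.25 | 1.5 | 1.75 | 2 |
|---|---|---|---|---|---|---|
| $(\ln S)/(nL)$ | 0 | 0.010 | 0.063 | 0.262 | 0.633 | 1.386 |
| $S^{1/(nL)}$ | 1 | 1.010 | 1.065 | 1.299 | 1.883 | 4 |

### 6.2. Impact of the Number of UAVs

By Theorem 2, a constant-factor loss at large $L$ requires a node with $\exp(\Omega(nL^2))$ links. This scale is attained. Fix $\tau\in(0,1]$ and take $I^*$ with $\Delta=B=L$ and $S=\lceil\exp(\varphi(\tau)nL)\rceil$. It has at most
$$SL+S^L=\exp\big((\varphi(\tau)+o(1))nL^2\big)$$
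UAVs, and by Proposition 1 it needs at least $(1+\tau-o(1))nL$ slots. Thus, in swarms of size polynomial in $L$, the larger local bottleneck determines the exploration length to first order.

### 6.3. Impact of Sampling and Pre-Screening

From (4), we have $x^*\le L+\sqrt{L(\ln S)/n}$. Scheduling many samples jointly can therefore remove the loss. A network that needs almost $2L$ slots for one sample per link needs only $(1+o(1))L$ slots per sample once $n\gg(\ln S)/L$.

If pre-screening leaves $\Delta<B$, then the convexity of $\psi$ and $\psi'(B)=\ln(B/\Delta)$ give
$$x^*\le B+\frac{\ln S}{n\ln(B/\Delta)}.$$
Shorter link lists thus reduce this bound even when the heaviest node load is unchanged. Both estimates translate into schedule lengths up to the error term in (5).

## 7. Conclusions

We determined, to first order as $\max\{\Delta,B\}\to\infty$, the worst-case time needed to explore all screened links of an offloading network. The answer moves from $n\max\{\Delta,B\}$ to $n(\Delta+B)$ along an explicit entropy curve as the number of nodes grows. Identical servers with two task sizes already realize the worst case.

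The schedules assume known links, demands, and capacities, and we claim neither a decentralized implementation nor a practical value of $L_0$. Both are natural directions for further work. It also remains open whether $\Delta+B-1$ slots always suffice for one sample per link when the tasks of each node pack integrally into $B$ bins. For $\Delta,B\ge2$, inequality (6) shows that fewer do not suffice once $S>(\Delta-1)\binom{\Delta+B-2}{\Delta-1}$.
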